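\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}

\title{A Simple Proof of the Exponential Separation Between Quantum and Quantum-Inspired Classical Algorithms for Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A quantum computer can sample from the solution of a sparse and well-conditioned $n \times n$ linear system after only logarithmically many queries to the matrix. Gr\o nlund and Larsen showed that this speedup survives dequantization: a quantum-inspired classical algorithm with precision $2^{-\Omega(k)}$ needs $\Omega(n^{1-1/k})$ queries, even when the matrix is $3$-sparse and has condition number $O(\ln n)$. Their proof rests on the deep classical lower bound for $k$-Forrelation.

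In this work, we give a short proof of their theorem that uses no earlier lower bound. Its main tool is the fact that a sum $S$ of $N$ random signs satisfies $\E[\cos(\theta S)] = \cos^N \theta$. The proof also strengthens the theorem, to $\Omega(n)$ queries at precision $1/50$.
\end{abstract}

\section{Introduction}
The algorithm of Harrow, Hassidim and Lloyd~\cite{HHL} prepares a quantum state proportional to the solution of a sparse and well-conditioned linear system, in time polylogarithmic in the dimension. It inspired many other proposals for exponential speedups in machine learning, among them the recommender system of Kerenidis and Prakash~\cite{KP}. Tang~\cite{Tang} then discovered that the latter speedup drops to a polynomial once the classical competitor may draw $\ell_2$ samples from its input. Algorithms with this kind of access are called \emph{quantum-inspired classical} (QIC) algorithms, and they have since removed many other apparent exponential speedups.

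For sparse linear systems, Gr\o nlund and Larsen~\cite{GL} proved that the exponential gap is real. They gave two reductions. The first starts from the glued trees problem of Childs et al.~\cite{Childs} and, after a detailed spectral analysis, yields a lower bound of $\Omega(n^{1/12})$ queries. The second yields their full bound of $\Omega(n^{1-1/k})$. It starts from the lower bound for $k$-Forrelation, a conjecture of Aaronson and Ambainis~\cite{AA} whose resolution~\cite{BS,SSW} required sharp estimates on the Fourier spectrum of decision trees.

\paragraph{Our Contribution.}
We prove the full theorem from first principles, and with a linear lower bound. We write down a matrix with random signs and give each coordinate of its solution a score in $[-1,1]$. One trigonometric identity then shows both that a correct sample has a high expected score, and that no algorithm reaches this score without reading a constant fraction of the signs.

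\subsection{Quantum-Inspired Classical Algorithms}
We first recall the model and the problem from~\cite{GL}. We then state the result and explain what it owes to earlier work. Throughout, $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix.

\begin{definition}[Sampling and Query Access]
For a vector $v$, the access $SQ(v)$ offers three kinds of queries: read an entry $v_i$, read $\|v\|$, or draw a fresh index $i$ with probability $v_i^2/\|v\|^2$. For a matrix $M$, the access $SQ(M)$ consists of $SQ$ access to each row, to each column, to the vector of row norms and to the vector of column norms.
\end{definition}

\begin{problem}[Linear Systems]
The input is $SQ(M)$ and $SQ(y)$, where $M \in \R^{n \times n}$ is symmetric and of full rank and $y \in \R^n$. Let $x = M^{-1}y$. An algorithm has precision $\eps$ if it outputs each index $i$ with probability $\tilde{x}_i^2/\|\tilde{x}\|^2$, for some vector $\tilde{x}$ with $\|\tilde{x}-x\| \leq \eps\|x\|$.
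\end{problem}

The condition number $\kappa$ of $M$ is the ratio $\sigma_{\max}/\sigma_{\min}$ of its extreme singular values. We call $M$ $s$-sparse if no row or column has more than $s$ non-zero entries.

\paragraph{Quantum Benchmark.}
For $s$-sparse matrices, the algorithm of Costa et al.~\cite{Costa} makes $O(s\kappa\ln(1/\eps))$ quantum queries, and Bravo-Prieto, Harrow and Kothari~\cite{BHK} recently improved the factor $s$ to $\sqrt{s}$. For constant $s$ and $\eps$ and for $\kappa = O(\ln n)$, both bounds are $O(\ln n)$.

\paragraph{QIC Benchmark.}
QIC solvers such as that of Shao and Montanaro~\cite{SM} have a cost polynomial in $\|M\|_F/\sigma_{\min}$, which is at least $\sqrt{n}$ for a matrix of full rank. The main theorem of~\cite{GL} shows that a polynomial dependence on $n$ is unavoidable.

\begin{theorem}[Gr\o nlund and Larsen~\cite{GL}]
\label{thm:GL}
For some constant $c \geq 1$, the following holds for all integers $n,k \geq c$. For every QIC algorithm $\cA$ for linear systems with precision $\eps \leq 2^{-ck}$, there is a $3$-sparse symmetric matrix $M \in \R^{n \times n}$ of full rank, with $\kappa \leq c\ln n$, such that $\cA$ makes at least $c^{-1}n^{1-1/k}$ queries to $SQ(M)$ on the system $Mx=e_1$.
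\end{theorem}

\paragraph{Our Result.}
We prove the following stronger statement, in which $k$ no longer appears.

\begin{theorem}
\label{thm:main}
For some constant $n_0$, the following holds for all integers $n \geq n_0$. For every QIC algorithm $\cA$ for linear systems with precision $\eps \leq 1/50$, there is a $3$-sparse symmetric matrix $M \in \R^{n \times n}$ of full rank, with $\kappa \leq 18\ln n$, such that $\cA$ makes at least $n/1500$ queries to $SQ(M)$ in expectation on the system $Mx=e_1$.
\end{theorem}

Theorem~\ref{thm:GL} follows with $c = \max\{n_0,1500\}$, also when $k$ grows with $n$. The proof applies unchanged to the sparse access model, where a query returns the position and value of the $j$'th non-zero of a given row or column. In that model the bound is optimal up to a constant factor, since $3n$ queries reveal all of $M$.

\paragraph{Previous Hardness of Fourier Sampling.}
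Our matrix encodes the Fourier sampling circuit of Bernstein and Vazirani~\cite{BV}. Classically, sampling from the Fourier spectrum of $N$ unknown signs was shown to need $\Omega(N/\ln N)$ queries by Aaronson and Ambainis~\cite{AA}, and $\Omega(N)$ queries by Aaronson and Chen~\cite{AC} and by Montanaro~\cite{Mon}. Both proofs of the linear bound pass to an accept/reject problem and compare acceptance probabilities under three input distributions. The first does this through estimates on binomial coefficients, and the second through communication complexity. We use none of these results. The two calculations in Section~\ref{sec:score} take their place, and reprove the linear bound along the way.

Turning a circuit into a linear system is an idea of Harrow, Hassidim and Lloyd~\cite{HHL}, as is the way we make the matrix symmetric. Gr\o nlund and Larsen~\cite{GL} applied this construction to QIC lower bounds. In place of its damped cyclic clock, we use the plainer block bidiagonal system with idle steps at the end, which is familiar from Berry's algorithm for differential equations~\cite{Berry}. We also use the standard device of replacing each input bit by a parity of several bits.

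\paragraph{Previous Lower Bounds for QIC Algorithms.}
Mande and Shao~\cite{MS} obtained quadratic separations from communication complexity. Closest to our argument is the recent work of Chakrabarti, Herman, Kim and Ozgul~\cite{CHKO}, who prove a nearly quartic separation for \emph{dense} linear systems. They too hide the input in signs of entries with known magnitudes, use a block triangular system whose solution contains Fourier coefficients, and evaluate the output by a bounded trigonometric test. Their test is a sine. They control it by a martingale inequality and a union bound over the possible outputs, which costs a logarithmic factor. They also note that a variant with a diagonal block of signs and a dense Hadamard block inherits the linear bound of~\cite{AC,Mon}. Our test is a cosine, at a frequency where the unread signs alone keep the score low. As a result, we never have to analyse what the algorithm learns from the signs that it does read.

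\section{Separation}
\label{sec:sep}
In this section we construct a random matrix $M$, state two lemmas about it and derive Theorem~\ref{thm:main}. The lemmas are proved in Section~\ref{sec:score}.

Let $m$ be the largest integer with $12m2^m \leq n$, and put $N=2^m$ and $L=6m$. We take $n$ large enough that $m \geq 4$. The maximality of $m$ then gives
\begin{align}
\label{eq:size}
n < 24(m+1)N \leq 30mN.
\end{align}

\paragraph{The Matrix.}
Index the coordinates of $\R^N$ by $\{0,1\}^m$, with the all-$0$ string first. For $j=1,\dots,m$, let
\[
H_j = I_{2^{j-1}} \otimes \frac{1}{\sqrt{2}}\begin{pmatrix} 1 & 1 \\ 1 & -1\end{pmatrix} \otimes I_{2^{m-j}}.
\]
The product $H=H_m \cdots H_1$ is the Hadamard matrix, with entries $H_{b,a} = (-1)^{a \cdot b}/\sqrt{N}$. Let $D_1,\dots,D_m$ be $N \times N$ diagonal matrices whose $mN$ diagonal entries are independent and uniform in $\{-1,1\}$. We call these entries the \emph{hidden signs}. Now set
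\[
(U_1,\dots,U_{L-1}) = (H_1,\dots,H_m,\;D_1,\dots,D_m,\;H_1,\dots,H_m,\;I,\dots,I).
\]
Let $U$ be the $LN \times LN$ matrix, with block rows and block columns numbered $0,\dots,L-1$, that has $U_t$ in block $(t,t-1)$ and is zero elsewhere. Our $n \times n$ matrix is
\[
M = \begin{pmatrix} 0 & A & 0 \\ A^\top & 0 & 0 \\ 0 & 0 & I_{n-2LN} \end{pmatrix}, \qquad \text{where } A = I-U.
\]
It is symmetric, and it is $3$-sparse because every $U_t$ is $2$-sparse. Every $U_t$ is also orthogonal, so $\|U\| \leq 1$ and $\|A\| \leq 2$. Since $U^L=0$, the matrix $A$ has the inverse $I+U+\cdots+U^{L-1}$, of norm at most $L$. Each singular value of $M$ is either $1$ or a singular value of $A$, and so lies in $[1/L,2]$. Hence $M$ has full rank and $\kappa \leq 2L = 12m \leq 18\ln n$.

\paragraph{The Solution.}
The solution of $Mx=e_1$ is $x=(0,v,0)$ with $Av=e_1$. Split $v$ into \emph{layers} $v^{(0)},\dots,v^{(L-1)} \in \R^N$. The equation $Av=e_1$ says that $v^{(0)}=e_1$ and $v^{(t)}=U_tv^{(t-1)}$. Every layer is therefore a unit vector, and $\|x\|^2=L$. The layers with $t \geq 3m$, which are exactly half of all layers, are called \emph{final}. Each of them equals $HD_m\cdots D_1He_1$, that is,
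\begin{align}
\label{eq:sol}
v^{(t)}_b = \frac{S_b}{N}, \qquad \text{where } S_b = \sum_{a \in \{0,1\}^m}(-1)^{a \cdot b}z_a \quad\text{and}\quad z_a = \prod_{j=1}^m (D_j)_{a,a}.
\end{align}

\paragraph{Simulating $SQ(M)$.}
The absolute values of the entries of $M$ do not depend on the hidden signs. The same is then true of every norm and every sampling distribution in $SQ(M)$. Only entry queries remain, and an entry involves at most one hidden sign. This gives the following.

\begin{observation}
\label{obs:sim}
A query to $SQ(M)$ can be answered, using fresh randomness for samples, by reading at most one hidden sign. A query to $SQ(e_1)$ needs none.
\end{observation}

\paragraph{Scoring the Output.}
Let $\theta \in (0,\pi/2)$ be given by $\sin^2\theta = 4/N$. We define the \emph{score} of an index $i$ of $x$ as
\[
f(i) = \begin{cases} -\cos(\theta S_b) & \text{if $i$ is coordinate $b$ of a final layer,} \\ 0 & \text{otherwise.}\end{cases}
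\]
The score depends on the hidden signs and always lies in $[-1,1]$. The first lemma computes the expected score of an exact sample, and the second bounds that of an algorithm. Expectations are taken over the hidden signs and over all randomness in the algorithm and its samples.

\begin{lemma}
\label{lem:exact}
The solution $x=M^{-1}e_1$ satisfies
\[
\E\left[\sum_i \frac{x_i^2}{\|x\|^2}f(i)\right] = \frac{3}{2}\left(1-\frac{4}{N}\right)^{N/2-1}.
\]
\end{lemma}

\begin{lemma}
\label{lem:alg}
If a QIC algorithm makes $q$ queries to $SQ(M)$ in expectation, then the expected score of its output is at most $e^{-2}+q/(mN)$.
\end{lemma}

\paragraph{Handling Approximation.}
Suppose $\|\tilde{x}-x\| \leq \eps\|x\|$ with $\eps<1$, and write $u=x/\|x\|$ and $w=\tilde{x}/\|\tilde{x}\|$. By Cauchy-Schwarz,
\begin{align}
\label{eq:approx}
\sum_i |u_i^2-w_i^2| \leq \|u-w\|\cdot\|u+w\| = 2\sqrt{1-\langle u,w\rangle^2} \leq 2\eps.
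\end{align}
The last step holds because the square root is the distance from $u$ to the line spanned by $w$, and this line contains the point $\tilde{x}/\|x\|$. We can now derive the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The quantity in Lemma~\ref{lem:exact} tends to $\frac{3}{2}e^{-2} > 0.2$, so it exceeds $0.2$ for all $n \geq n_0$ when $n_0$ is large enough. Run $\cA$ on the random system $Mx=e_1$ and let $q$ be its expected number of queries to $SQ(M)$. Apply~\eqref{eq:approx} for each choice of the hidden signs. As $|f| \leq 1$, the expected score of the output of $\cA$ is at least $0.2-2\eps \geq 0.16$. Since $e^{-2}<0.14$, Lemma~\ref{lem:alg} and~\eqref{eq:size} give
\[
q \geq \frac{mN}{50} \geq \frac{n}{1500}.
\]
Hence some fixed choice of the hidden signs forces at least $n/1500$ queries in expectation. The required properties of $M$ were verified above for every such choice.
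\end{proof}

\paragraph{Motivating the Construction.}
The following picture explains our choices, but plays no role in the proofs. For a fixed $b$, the number $g=S_b/\sqrt{N}$ is roughly a standard Gaussian. Sampling $b$ from the solution reweights its density by $g^2$, which opens a hole at $0$ and leaves two humps at $\pm\sqrt{2}$. The score is roughly $-\cos(2g)$, so it penalizes the hole and rewards the humps. An algorithm that knows only a few of the $z_a$ may well shift the mean of $g$ by choosing $b$ cleverly. However, the remaining $z_a$ add almost a full unit of Gaussian noise, and this damps the cosine by a factor of about $e^{-2}$ wherever the mean lies.

A single matrix $D_1$ would already give a bound of $\Omega(N)=\Omega(n/\ln n)$. The Hadamard matrices occupy $2m$ layers in any case, so we can afford to spread each $z_a$ over $m$ further layers. Learning one $z_a$ then costs $m$ queries, which makes the bound linear.

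\section{Properties of the Score}
\label{sec:score}
Both lemmas come from one identity. If $\xi_1,\dots,\xi_\ell$ are independent uniform signs, then for all real $\mu$ and $\omega$,
\begin{align}
\label{eq:cos}
\E\big[\cos\big(\omega(\mu+\xi_1+\cdots+\xi_\ell)\big)\big] = \cos(\omega\mu)\cos^\ell\omega.
\end{align}
To see this, average over one sign at a time, using $\frac{1}{2}(\cos(\alpha+\omega)+\cos(\alpha-\omega)) = \cos\alpha\cos\omega$.

\subsection{Scoring the Solution}
\begin{proof}[Proof of Lemma~\ref{lem:exact}]
Each $S_b$ is a sum of $N$ independent uniform signs, so~\eqref{eq:cos} gives $\E[\cos(\omega S_b)]=\cos^N\omega$ for all $\omega$. Differentiating twice and setting $\omega=\theta$, we get
\[
\E\big[-S_b^2\cos(\theta S_b)\big] = N(N\sin^2\theta-1)\cos^{N-2}\theta = 3N\left(1-\frac{4}{N}\right)^{N/2-1}.
\]
By~\eqref{eq:sol}, coordinate $b$ of a final layer has $x_i^2/\|x\|^2 = S_b^2/(LN^2)$. There are $L/2$ final layers with $N$ coordinates each. The expectation in the lemma is thus $1/(2N)$ times the quantity displayed.
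\end{proof}

\subsection{Scoring an Algorithm}
\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Answer the queries as in Observation~\ref{obs:sim}, and fix all randomness other than the hidden signs. The algorithm is now a deterministic decision tree on the hidden signs. Condition on the leaf that it reaches. This fixes the output $i$, the number $Q$ of queries to $SQ(M)$, and the values of the at most $Q$ signs that were read. The unread signs are still independent and uniform.

Let $r$ be the number of strings $a$ for which all $m$ factors of $z_a$ were read, so that $r \leq Q/m$. Each of the other $N-r$ products $z_a$ has an unread factor, and different products share no factors. These products are therefore independent uniform signs. Thus every $S_b$ is a constant plus a sum of $N-r$ independent uniform signs. Either $f(i)$ is identically $0$, or~\eqref{eq:cos} applies to it with $\ell=N-r$. In both cases the conditional expectation of $f(i)$ is at most
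\[
\cos^{N-r}\theta = \left(1-\frac{4}{N}\right)^{(N-r)/2} \leq e^{-2(1-r/N)} \leq e^{-2}+\frac{r}{N} \leq e^{-2}+\frac{Q}{mN}.
\]
The second inequality is convexity: $e^{-2(1-p)} \leq (1-p)e^{-2}+p$ for $p \in [0,1]$. Averaging over the leaf and the fixed randomness proves the lemma.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}, and with it that of Theorem~\ref{thm:GL}.

We close by noting what the same calculations say about Fourier sampling itself. There, an algorithm queries the $z_a$ directly and should output $b$ with probability $S_b^2/N^2$. An exact sample has expected score $3e^{-2}-o(1)$, whereas $q$ queries give at most $e^{-2}+q/N$. Sampling within total variation distance $\delta$ therefore takes $(2e^{-2}-2\delta-o(1))N$ queries. This recovers the $\Omega(N)$ bound of~\cite{AC,Mon} for every constant $\delta<e^{-2}$.

\begin{thebibliography}{99}

\bibitem{AA}
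S.~Aaronson and A.~Ambainis.
\newblock Forrelation: A problem that optimally separates quantum from classical computing.
\newblock {\em SIAM Journal on Computing}, 47(3), 2018. arXiv:1411.5729.

\bibitem{AC}
S.~Aaronson and L.~Chen.
\newblock Complexity-theoretic foundations of quantum supremacy experiments.
\newblock In {\em CCC}, 2017. arXiv:1612.05903.

\bibitem{BS}
N.~Bansal and M.~Sinha.
\newblock $k$-Forrelation optimally separates quantum and classical query complexity.
\newblock In {\em STOC}, 2021.

\bibitem{BV}
E.~Bernstein and U.~Vazirani.
\newblock Quantum complexity theory.
\newblock {\em SIAM Journal on Computing}, 26(5), 1997.

\bibitem{Berry}
D.~W. Berry.
\newblock High-order quantum algorithm for solving linear differential equations.
\newblock {\em Journal of Physics A}, 47:105301, 2014.

\bibitem{BHK}
C.~Bravo-Prieto, A.~W. Harrow, and R.~Kothari.
\newblock An optimal quantum linear systems algorithm.
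\newblock arXiv:2609.35660, 2026.

\bibitem{CHKO}
S.~Chakrabarti, D.~Herman, J.~L. Kim, and G.~Ozgul.
\newblock The quartic gap between quantum and dequantized algorithms for linear algebra is tight.
\newblock arXiv:2610.42069, 2026.

\bibitem{Childs}
A.~M. Childs, R.~Cleve, E.~Deotto, E.~Farhi, S.~Gutmann, and D.~A. Spielman.
\newblock Exponential algorithmic speedup by a quantum walk.
\newblock In {\em STOC}, 2003.

\bibitem{Costa}
P.~C.~S. Costa, D.~An, Y.~R. Sanders, Y.~Su, R.~Babbush, and D.~W. Berry.
\newblock Optimal scaling quantum linear-systems solver via discrete adiabatic theorem.
\newblock {\em PRX Quantum}, 3:040303, 2022.

\bibitem{GL}
A.~Gr\o nlund and K.~G. Larsen.
\newblock An exponential separation between quantum and quantum-inspired classical algorithms for linear systems.
\newblock In {\em ICML}, 2026. arXiv:2411.02087. We refer to the version with the reduction from $k$-Forrelation.

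\bibitem{HHL}
A.~W. Harrow, A.~Hassidim, and S.~Lloyd.
\newblock Quantum algorithm for linear systems of equations.
\newblock {\em Physical Review Letters}, 103:150502, 2009.

\bibitem{KP}
I.~Kerenidis and A.~Prakash.
\newblock Quantum recommendation systems.
\newblock In {\em ITCS}, 2017.

\bibitem{MS}
N.~S. Mande and C.~Shao.
\newblock Lower bounds for quantum-inspired classical algorithms via communication complexity.
\newblock {\em Quantum}, 9, 2025.

\bibitem{Mon}
A.~Montanaro.
\newblock Quantum states cannot be transmitted efficiently classically.
\newblock {\em Quantum}, 3, 2019. arXiv:1612.06546.

\bibitem{SM}
C.~Shao and A.~Montanaro.
\newblock Faster quantum-inspired algorithms for solving linear systems.
\newblock {\em ACM Transactions on Quantum Computing}, 3(4), 2022. arXiv:2103.10309.

\bibitem{SSW}
A.~A. Sherstov, A.~A. Storozhenko, and P.~Wu.
\newblock An optimal separation of randomized and quantum query complexity.
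\newblock In {\em STOC}, 2021.

\bibitem{Tang}
E.~Tang.
\newblock A quantum-inspired classical algorithm for recommendation systems.
\newblock In {\em STOC}, 2019.

\end{thebibliography}

\end{document}
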